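# Safe Online Learning When Constraints Are Only Compared

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning under $m$ unknown linear constraints that must hold on every round, when the learner never sees a constraint value. It sees only the index of one constraint, drawn from the Boltzmann distribution of the values. Sridharan and Yoo proposed this feedback model, and we determine which instances can be learned in it and how fast. One algorithm is safe on their whole polytopic class. On every instance whose safe set lies inside the action set and extends beyond the initial safe set, its dependence on the horizon $T$ is optimal up to logarithms.

For a Euclidean initial safe ball there are exactly three rates. Regret is $T^{2/3}$ if this ball is the unique largest ball in the safe set, $T^{4/5}$ if it is one of several largest balls, and linear otherwise. We also find the sharp dependence of the $T^{4/5}$ term on the dimension, the radius and $m$. For other norms, the worst-case rate is set by the modulus of convexity of the dual norm. Finally, smooth side information that supplies exactly what the feedback omits permits $\sqrt T$ regret if and only if it reveals a fixed affine combination of the constraints. Otherwise the rate is $T^{2/3}$.

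## 1 Introduction

It is often easier to find out which part of a system is under the most strain than how close that part is to failing. A monitor names the bottleneck resource, or a person names the most serious of several side effects. A learner that must remain safe then has to infer absolute limits from comparisons.

Sridharan and Yoo (2024) develop a general theory of online learning under an unknown constraint. For linear constraints with noisy value feedback, they obtain $\tilde O(\sqrt T)$ regret with no violations. Their Section 6.2 introduces a comparison model, in which constraint $i$ is reported with probability proportional to $\exp(f_i(a))$. They suggest, without stating a theorem, that a logistic regression oracle extends their guarantees to this model.

There is an obstacle. Adding one function to all the $f_i$ does not change the feedback, so logistic regression recovers only their differences. If the constraints coincide, the feedback is uniform and reveals nothing. It may therefore seem that no safe learning is possible. But the learner also has an initial safe set, and this limits the common shifts that it must guard against. We ask: *when do comparisons and the initial safe set suffice for safe learning, and at what rate?*

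We answer this for their polytopic constraints $\langle F_i,a\rangle\le b$. The feedback identifies the points $F_1,\dots,F_m$ up to translation, and the initial safe set confines them to a ball. Regret is determined by how far the points can be translated when that ball is enlarged by a factor $1+\varepsilon$. We call this distance the *slack* $\omega_F(\varepsilon)$.

**Key Contributions**

- We give a safe algorithm whose regret on each instance $F$ is of order
$$\inf_{\varepsilon}\big\{T\,\omega_F(\varepsilon)+\varepsilon^{-2}\big\}$$
up to logarithms (Theorem 4.1). A matching lower bound holds instance by instance, with a fixed linear loss (Theorem 4.4).
- For the Euclidean ball we deduce the three rates $T^{2/3}$, $T^{4/5}$ and $T$ (Corollary 5.1). Over instances in which the initial ball is a largest ball, the minimax regret for large $T$ is, up to logarithms,
$$\big(m(\min\{m,d\}+b^{-2})\big)^{1/5}\,(T/b)^{4/5}\qquad\text{(Theorem 5.3).}$$
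- For general norms we express the corresponding minimax rate through the modulus of convexity (Theorem 5.2). For an initial $\ell_p$ ball with $1\le p\le2$, it is $T^{2p/(3p-1)}$.
- We characterize the smooth side information that restores $\sqrt T$ regret (Theorem 6.2). For an unknown, nearly equilateral triangle, knowing that one starts at the centroid gives $\sqrt T$. Knowing that one starts at the incenter gives $T^{2/3}$.

## 2 Related Works

**Safe Learning with Unknown Linear Constraints.**
Amani et al. (2019) and Chaudhary and Kalathil (2022) explore first and obtain $\tilde O(T^{2/3})$ regret. For adversarial losses, Sridharan and Yoo (2024) and Hutchinson et al. (2024) reach $\tilde O(\sqrt T)$ by scaling optimistic actions into a pessimistic set, a device that we reuse. All of these bounds use noisy constraint values. We know of no earlier regret theorem for Boltzmann constraint feedback.

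**Logistic and Comparison Feedback.**
The shift invariance of logit models is classical. In safety alignment, Dai et al. (2024) supplement comparisons with absolute labels. The confidence set in Proposition 6.1 follows work on generalized linear and multinomial bandits (Filippi et al., 2010; Amani and Thrampoulidis, 2021).

**Partial Monitoring and Lower Bounds.**
Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). Other exponents can be constructed with infinitely many outcomes (Lattimore, 2022). Theorem 6.2 can be read as a rigidity theorem for an analogue of local observability. Our lower bounds make the optimal action uninformative, as Broder and Rusmevichientong (2012) do in pricing. They count information only until the first action that is unsafe under an alternative, a principle that Saligrama (2026) develops for safe control.

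**Moduli and Chebyshev Centers.**
Expressing rates through a modulus of continuity goes back to Donoho and Liu (1991). The link between uniform convexity and stability of smallest enclosing balls is also classical (Amir, 1978).

## 3 Setup and Preliminary

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with $d\ge2$. Write $\|\cdot\|_*$ for the dual norm and $B$ for its unit ball. The action set is $\mathcal A=\{a:\|a\|\le1\}$. The initial safe set is $\mathcal A_0=b\mathcal A$, for a known $b\in(0,1)$.

An instance is a matrix $F$ with rows $F_1,\dots,F_m$ and safe set
$$S_F=\{a\in\mathbb R^d:\langle F_i,a\rangle\le b\text{ for all }i\}.$$
The inclusion $\mathcal A_0\subseteq S_F$ holds exactly when all rows lie in $B$, so the model class is $\mathcal F=B^m$. For the Euclidean norm, this is the polytopic class of Sridharan and Yoo.

For $t=1,\dots,T$:

- *The learner picks a possibly randomized action $a_t\in\mathcal A$.*
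- *The adversary reveals a convex, $1$-Lipschitz loss $\ell_t:\mathbb R^d\to\mathbb R$, which may depend on earlier rounds.*
- *The learner observes $I_t\sim p_F(a_t)$, where $p_F(a)_i\propto\exp(\langle F_i,a\rangle-b)$.*

The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(a_t)-\min_{u\in S_F\cap\mathcal A}\sum_{t=1}^T\ell_t(u).$$

Fix $\delta\in(0,1/100]$. A learner is *safe on* $\mathcal C\subseteq\mathcal F$ if, for every $F\in\mathcal C$ and every adversary, all its actions lie in $S_F$ with probability at least $1-\delta$.

For $\mathcal G\subseteq\mathcal C$, let $\mathfrak R_T(\mathcal G;\mathcal C)$ be the infimum of those $R$ for which some learner is safe on $\mathcal C$ and has $\Pr(\mathrm{Regret}_T\le R)\ge1/2$ for all $F\in\mathcal G$ and all adversaries. We omit $\mathcal C$ when it equals $\mathcal F$. Thus $\mathfrak R_T(F)$ is the best regret at $F$ of any safe learner, even one designed for $F$. Our upper bounds all hold with probability at least $1-2\delta$.

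### 3.1 Additional Notation

We write $|\cdot|$ for the Euclidean norm. By John's theorem, we can choose coordinates in which $\|a\|\le|a|\le\sqrt d\,\|a\|$, and hence $|x|\le\|x\|_*\le\sqrt d\,|x|$.

Put $L=\ln(8m^2d^2T/\delta)$. The letters $c$ and $C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$ and factors independent of $T$.

The centered matrix $D(F)$ has rows $D_i(F)=F_i-\frac1m\sum_lF_l$. Note that
$$|D(F)a|^2=\min_{z\in\mathbb R}\sum_i(\langle F_i,a\rangle-z)^2.\tag{1}$$
A version space $\mathcal G\subseteq\mathcal F$ has pessimistic set $P(\mathcal G)=\mathcal A\cap\bigcap_{G\in\mathcal G}S_G$ and diameter $\operatorname{diam}\mathcal G=\sup_{G,G'\in\mathcal G}\max_i\|G_i-G'_i\|_*$. Whenever an algorithm produces an empty version space, it uses $\mathcal F$ instead.

### 3.2 Boltzmann Feedback and Probing

The law of the feedback depends on $F$ only through $D(F)$. The first lemma quantifies this dependence.

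**Lemma 3.1.** *For $F,G\in\mathcal F$ and $a\in\mathcal A$, all entries of $p_F(a)$ lie in $[\frac1{8m},\frac8m]$. With $E=D(F-G)$,*
$$\chi^2\big(p_F(a)\,\|\,p_G(a)\big)\le\frac Cm|Ea|^2,\qquad\langle p_F(a)-p_G(a),Ea\rangle\ge\frac{|Ea|^2}{8m}.$$

To *probe* vectors $e_1,\dots,e_k$ at scale $s$ with $n$ repetitions, play each $se_j\in\mathcal A$ for $n$ rounds. Let $\hat p_{ij}$ be the frequency of index $i$ in the rounds that use $se_j$, and set
$$Y_{ij}=\frac1s\Big(\ln\hat p_{ij}-\frac1m\sum_l\ln\hat p_{lj}\Big).$$
If some frequency is zero, set $Y=0$.

**Lemma 3.2.** *Let $n\ge100kmL$, and fix $\alpha\in\mathbb R^k$ with $|\alpha|\le1$ before the probe. With probability at least $1-2m(k+1)e^{-L}$, for all $i$,*
$$\Big|\sum_j\alpha_j\big(Y_{ij}-\langle D_i(F),e_j\rangle\big)\Big|\le\frac{15}s\sqrt{\frac{mL}n}.$$

Our algorithms have at most $T$ phases. Each phase applies this lemma to at most $m+d$ vectors $\alpha$, with $k\le d$. By the choice of $L$, all applications succeed together with probability at least $1-\delta$. We call this the *good event*.

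### 3.3 Slack

**Definition 3.3.** The *slack* of $F\in\mathcal F$ at scale $\varepsilon\ge0$ is
$$\omega_F(\varepsilon)=\max\big\{\|v\|_*:\ \|F_i+v\|_*\le1+\varepsilon\text{ for all }i\big\}.$$

The slack is nondecreasing in $\varepsilon$, and $\omega_F(\varepsilon)\ge\varepsilon$.

## 4 Main Results

We first give an algorithm that adapts to the unknown slack. We then show that no safe learner does better, even on a single instance.

### 4.1 Algorithm and Upper Bound

The algorithm estimates $D(F)$ from inside $\mathcal A_0$. It stops once the remaining uncertainty would cost no more than the length of the last phase.

> **Algorithm 1.** For $q=0,1,2,\dots$, until the horizon is reached:
>
> 1. Probe the standard basis at scale $b$ with $n_q=4^q\lceil900md^2L/b^2\rceil$ repetitions. Let $Y_i=(Y_{ij})_{j\le d}$.
> 2. Set $\mathcal F_q=\{G\in\mathcal F:\|D_i(G)-Y_i\|_*\le2^{-q-1}\text{ for all }i\}$.
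> 3. If $T\operatorname{diam}(\mathcal F_q)/b\le dn_q$, run projected online gradient descent on $P(\mathcal F_q)$ for all remaining rounds, starting at $0$ with step size $\sqrt{d/T}$.

**Theorem 4.1.** *For every $F\in\mathcal F$, with probability at least $1-\delta$, Algorithm 1 plays only safe actions and*
$$\mathrm{Regret}_T\le C\inf_{0<\varepsilon\le1}\Big\{\frac{T\,\omega_F(\varepsilon)}b+\frac{md^3L}{b^2\varepsilon^2}\Big\}.$$

### 4.2 Lower Bound

Under value feedback, exploring first is wasteful, because a nearly optimal action reveals its own safety margin. Here that margin can be changed without changing the feedback at the optimal action.

For a fixed loss $\ell$, write $\operatorname{gap}(a)=\ell(a)-\min_{S_F\cap\mathcal A}\ell$.

**Lemma 4.2.** *Let $F,G\in\mathcal F$ and $\rho,\eta>0$. Suppose that every $a\in\mathcal A\cap S_F\cap S_G$ satisfies*
$$\operatorname{gap}(a)\ge\rho\qquad\text{and}\qquad\chi^2\big(p_F(a)\,\|\,p_G(a)\big)\le\eta\operatorname{gap}(a).$$
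*Then $\mathfrak R_T(F;\{F,G\})\ge\min\{T\rho,\ \ln(1/\delta)/(2\eta)\}$.*

**Lemma 4.3.** *Let $S_F\subseteq\mathcal A$. There is $c_F>0$ with the following property. Suppose that $a^*$ is a vertex of $S_F$ and that $G\in\mathcal F$ has rows $G_i=F_i+v+E_i$, where*
$$\langle v,a^*\rangle\ge\rho>0,\qquad\langle E_i,a^*\rangle=0,\qquad\|E_i\|_*\le\varepsilon.$$
*Then $\mathfrak R_T(F;\{F,G\})\ge c_F\min\{T\rho,\ \ln(1/\delta)/\varepsilon^2\}$.*

The main step is to find such a $G$ inside $\mathcal F$ with $\rho$ comparable to the full slack.

**Theorem 4.4.** *Let $\mathcal A_0\subsetneq S_F\subseteq\mathcal A$. There is $c'_F>0$, depending only on $F$, $b$ and the norm, such that for all large $T$,*
$$\mathfrak R_T(F)\ge c'_F\inf_{0<\varepsilon\le1}\Big\{T\,\omega_F(\varepsilon)+\frac{\ln(1/\delta)}{\varepsilon^2}\Big\}.$$
*Consequently $\mathfrak R_T(F)=\tilde\Theta\big(\inf_\varepsilon\{T\omega_F(\varepsilon)+\varepsilon^{-2}\}\big)$, and Algorithm 1 attains this rate on all such $F$.*

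Since $\omega_F(\varepsilon)\ge\varepsilon$, none of these instances admits regret $o(T^{2/3})$.

## 5 Examples

### 5.1 The Euclidean Ball

**Corollary 5.1.** *Let the norm be Euclidean, and let $F\in\mathcal F$ have $S_F\subseteq\mathcal A$. Then*
$$\mathfrak R_T(F)=\begin{cases}\tilde\Theta(T^{2/3})&\text{if }\mathcal A_0\text{ is the unique largest ball in }S_F,\\ \tilde\Theta(T^{4/5})&\text{if }\mathcal A_0\text{ is one of several largest balls in }S_F,\\ \Theta(T)&\text{if }S_F\text{ contains a larger ball.}\end{cases}$$

A square circumscribed about the disc $\mathcal A_0$ is in the first case. Stretching it in one direction gives the second, and stretching it in both gives the third. The exponent $4/5$ comes from two antipodal rows: if both are shortened by $\varepsilon$, they can move sideways by $\sqrt\varepsilon$ without leaving $B$.

**Remark.** The bound degrades continuously when $\mathcal A_0$ is only nearly largest. If the largest ball in $S_F$ has radius $(1+\eta)b$, then $\omega_F(\varepsilon)\le\sqrt{3\varepsilon+2\eta}$ for $\varepsilon\le1$. Algorithm 1 then has regret $\tilde O(T^{4/5})+O(T\sqrt\eta/b)$.

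### 5.2 General Norms

Call $F$ *wedged* if, for every $v\in\mathbb R^d$, there are a row $F_i$ and a vector $a$ with
$$\|a\|=1,\qquad\langle F_i,a\rangle=1,\qquad\langle v,a\rangle\ge0.$$
In words, $\mathcal A_0$ touches the boundary of $S_F$ in every closed half-space through the origin. For the Euclidean norm, this says that $\mathcal A_0$ is a largest ball in $S_F$. Let $\mathcal W\subseteq\mathcal F$ be the set of wedged instances. We no longer require $S_F\subseteq\mathcal A$.

Define
$$\bar\omega(\varepsilon)=\max\Big\{\tfrac12\|x-y\|_*:\ x,y\in B,\ \tfrac12\|x+y\|_*\ge1-\varepsilon\Big\}.$$
Thus $2\bar\omega$ is the generalized inverse of the modulus of convexity of $\|\cdot\|_*$. By a theorem of Nordlander (1960), no normed space of dimension at least two has a larger modulus of convexity than Euclidean space. Hence
$$\bar\omega(\varepsilon)\ge\sqrt{2\varepsilon-\varepsilon^2}\ge\sqrt\varepsilon\qquad(0\le\varepsilon\le1).\tag{2}$$

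**Theorem 5.2.** *Every $F\in\mathcal W$ has $\omega_F(\varepsilon)\le3\bar\omega(\varepsilon)$ for $\varepsilon\le1$. Conversely, let $m\ge6$ and $b\le1/10$. Then for all $T$ and all $0<\varepsilon\le1/4$,*
$$\mathfrak R_T(\mathcal W;\mathcal W)\ge c\min\Big\{T,\ \frac{T\bar\omega(\varepsilon)}b,\ \frac{m\ln(1/\delta)}{b^2\varepsilon^2}\Big\}.$$
*Hence both $\mathfrak R_T(\mathcal W)$ and $\mathfrak R_T(\mathcal W;\mathcal W)$ are $\tilde\Theta\big(\inf_\varepsilon\{T\bar\omega(\varepsilon)+\varepsilon^{-2}\}\big)$.*

Promising the learner that the instance is wedged therefore does not improve the rate.

For a dual norm $\ell_q$ with $1<q<\infty$, $\bar\omega(\varepsilon)$ has order $\varepsilon^{1/\max\{q,2\}}$ (Hanner, 1956). For $q\in\{1,\infty\}$ we have $\bar\omega(0)>0$. An initial $\ell_p$ ball thus gives the rate $T^{2p/(3p-1)}$ for $1\le p\le2$, the rate $T^{4/5}$ for $2\le p<\infty$, and linear regret for $p=\infty$. By (2), no norm gives an exponent below $4/5$.

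### 5.3 The Sharp Euclidean Rate

In the Euclidean case, only the component of $D_i(F)$ along $F_i$ must be known to high accuracy. The direction $F_i$ is unknown, but it can be refined from phase to phase. Algorithm 2, stated in Appendix C, does this. It also probes outside $\mathcal A_0$ once that is safe.

**Theorem 5.3.** *Let the norm be Euclidean, and put $\Lambda=m(\min\{m,d\}+b^{-2})$. Algorithm 2 is safe on $\mathcal F$. For every $F\in\mathcal W$, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le C\,(\Lambda L^2)^{1/5}(T/b)^{4/5}+C\,(md^2L/b^2)^{1/3}(T/b)^{2/3}.$$
*If $m\ge6$, $b\le1/10$ and $T\ge\Lambda/b^4$, then $\mathfrak R_T(\mathcal W)\ge c\,\Lambda^{1/5}(T/b)^{4/5}$.*

In particular, the leading term depends on $d$ only logarithmically once $d\ge m$.

## 6 Extensions

### 6.1 Anchored Classes

Suppose now that the learner knows that $F$ lies in a smaller class $\mathcal G\subseteq\mathcal F$. Call $\mathcal G$ *anchored* if there is $\lambda\in\mathbb R^m$ with $\sum_i\lambda_i=1$ such that $\sum_i\lambda_iF_i$ is the same for all $F\in\mathcal G$. This holds, for example, if one constraint is known. In this case the approach suggested by Sridharan and Yoo succeeds.

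**Proposition 6.1.** *If $\mathcal G$ is anchored, then $\mathfrak R_T(\mathcal G;\mathcal G)=\tilde O(\sqrt T)$.*

### 6.2 Smooth Side Information

One might expect the same rate from any side information that determines the common shift stably. We show that this is false.

Let $\mathcal H$ be the space of $m\times d$ matrices whose rows sum to zero. Let $U\subseteq\mathcal H$ be nonempty, open and connected, and let $\psi:U\to\mathbb R^d$ be Lipschitz and continuously differentiable. Set
$$\mathcal G_\psi=\big\{(D_i+\psi(D))_{i\le m}:D\in U\big\}.$$
This class specifies the shift as a function of the differences, and leaves the differences locally free.

**Theorem 6.2.** *Suppose that $\mathcal G_\psi\subseteq\mathcal F$ and that $S_F\subseteq\mathcal A$ for all $F\in\mathcal G_\psi$. If $\mathcal G_\psi$ is not anchored, then $\mathfrak R_T(\mathcal G_\psi;\mathcal G_\psi)=\tilde\Theta(T^{2/3})$. Hence regret $\tilde O(\sqrt T)$ is possible if and only if $\mathcal G_\psi$ is anchored.*

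For an example, take the Euclidean norm, $m=d+1$ and $b<1/(2d)$. Let $U$ be a small ball around a regular simplex with rows of length $1/2$.

- The origin is the centroid of $S_F$ exactly when $\sum_iF_i=0$. This class is anchored.
- The origin is the incenter of $S_F$ exactly when all rows have equal length. Here $-\psi(D)$ is the circumcenter of the rows of $D$. Any one row can be rotated slightly within this class, so it is not anchored.

## 7 Discussion and Future Work

Under Boltzmann feedback, the initial safe set is the learner's only absolute information about the constraints. How tightly it fits inside the true safe set determines the regret.

Our results concern linear constraints without contexts, and we have not addressed running time. The constant in Theorem 4.4 depends on the instance, and we do not know whether the second term in Theorem 5.3 is sharp. It would be interesting to find the analogue of the slack for nonlinear classes, and to treat adversarial contexts, where the learner cannot choose its probes.

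## A Proofs from Section 3: Setup

**Proof of Lemma 3.1.** The numbers $\langle F_i,a\rangle$ lie in $[-1,1]$, and $e^2<8$. This gives the bounds on the entries.

Put $z=(F-G)a\in[-2,2]^m$. By (1), every distribution $p$ with entries in $[\frac1{8m},\frac8m]$ satisfies
$$\frac{|Ea|^2}{8m}\le\operatorname{Var}_p(z)\le\frac{8|Ea|^2}m.$$
With $p=p_G(a)$, the $\chi^2$ divergence equals $\operatorname{Var}_p(e^z)/(\mathbb E_pe^z)^2$. This is at most $e^8\operatorname{Var}_p(z)$, which proves the first inequality.

For the second, let $p_\theta=p_{G+\theta(F-G)}(a)$. Then $\frac{d}{d\theta}\langle p_\theta,z\rangle=\operatorname{Var}_{p_\theta}(z)$. Integrate over $[0,1]$, and note that $z-Ea$ is a constant vector, hence orthogonal to $p_F(a)-p_G(a)$. ∎

**Proof of Lemma 3.2.** Put $p_{ij}=p_F(se_j)_i$ and $X_{ij}=\hat p_{ij}/p_{ij}-1$. The variable $\sum_j\alpha_jX_{ij}$ is a sum of $nk$ independent centered terms. Each is bounded by $8m/n$, and their total variance is at most $8m/n$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
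$$\Big|\sum_j\alpha_jX_{ij}\Big|\le4\sqrt{\frac{mL}n}+\frac{16mL}{3n}\le\theta:=5\sqrt{\frac{mL}n}.$$
Apply this for every $i$, both to $\alpha$ and to the $k$ coordinate vectors.

We have $\theta\le1/(2\sqrt k)$, and $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. Hence for all $i$,
$$\Big|\sum_j\alpha_j\ln\frac{\hat p_{ij}}{p_{ij}}\Big|\le\theta+\sqrt k\,\theta^2\le\tfrac32\theta.$$
Subtracting the average over $i$ at most doubles this bound. Finally, $\ln p_{ij}-\frac1m\sum_l\ln p_{lj}=s\langle D_i(F),e_j\rangle$. ∎

## B Proofs from Section 4: Main Results

### B.1 Proofs of Upper Bounds

**Lemma B.1.** *If $F\in\mathcal G\subseteq\mathcal F$, then gradient descent on $P(\mathcal G)$, as in Algorithm 1, plays only safe actions. Over at most $T$ rounds, its regret against any $u\in S_F\cap\mathcal A$ is at most $T\operatorname{diam}(\mathcal G)/b+\sqrt{dT}$.*

**Proof.** The set $P(\mathcal G)$ is compact and convex, contains $0$, and lies in $S_F$. Put $\Delta=\operatorname{diam}\mathcal G$. Every $G\in\mathcal G$ has $\langle G_i,u\rangle\le b+\Delta$. So $u'=bu/(b+\Delta)$ lies in $P(\mathcal G)$, and $\|u-u'\|\le\Delta/b$.

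Since $|u'|\le\sqrt d$ and subgradients have Euclidean norm at most $1$, the regret against $u'$ is at most $\sqrt{dT}$ (Zinkevich, 2003). ∎

**Proof of Theorem 4.1.** Work on the good event. Put $\varepsilon_q=2^{-q}$ and $N_q=dn_q$.

By Lemma 3.2, each coordinate of $Y_i-D_i(F)$ is at most $\varepsilon_q/(2d)$ in absolute value. Hence $F\in\mathcal F_q$. Safety follows from Lemma B.1, since the probes lie in $\mathcal A_0$.

Any $G\in\mathcal F_q$ has rows $F_i+v+E_i$, where $E=D(G-F)$ and $\|E_i\|_*\le\varepsilon_q$. Since $G_i\in B$, we get $\|F_i+v\|_*\le1+\varepsilon_q$, and so $\|v\|_*\le\omega_F(\varepsilon_q)$. Thus $\operatorname{diam}\mathcal F_q\le4\omega_F(\varepsilon_q)$.

Let $q$ be the last phase that starts. There are at most $\frac43N_q$ probing rounds, each with regret at most $2$. Lemma B.1 and the stopping rule give
$$\mathrm{Regret}_T\le4N_q+\sqrt{dT}.$$

Fix $\varepsilon\in(0,1]$. If $q=0$ or $\varepsilon_{q-1}>\varepsilon$, then $N_q\le4N_0/\varepsilon^2$. Otherwise $\varepsilon_{q-1}\le\varepsilon$ and the stopping test failed in phase $q-1$, so
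$$N_q=4N_{q-1}<16\,T\omega_F(\varepsilon)/b.$$
The term $\sqrt{dT}$ is absorbed, because $N_0/\varepsilon^2+T\varepsilon\ge N_0^{1/3}T^{2/3}\ge\sqrt{dT}$. ∎

### B.2 Proofs of Lower Bounds

**Proof of Lemma 4.2.** Use the loss $\ell$ on every round, and take a learner that is safe on $\{F,G\}$. Let $\tau$ be the first round with $a_\tau\notin S_F\cap S_G$, or $T+1$ if there is none. Consider the event
$$\mathcal E=\Big\{\tau\le T,\ \ a_\tau\notin S_G,\ \ \sum_{t<\tau}\operatorname{gap}(a_t)\le\frac{\ln(1/\delta)}{2\eta}\Big\}.$$
Safety gives $\Pr_G(\mathcal E)\le\delta$.

Let $Z_t=\prod_{s\le t}p_F(a_s)_{I_s}/p_G(a_s)_{I_s}$, and let $\chi_s^2$ be the divergence at $a_s$. Under $G$, the process $Z_t^2/\prod_{s\le t}(1+\chi_s^2)$ is a martingale with mean one. We use the filtration that includes $a_{t+1}$ at time $t$, so that $\tau-1$ is a stopping time.

On $\mathcal E$ we have $\prod_{s<\tau}(1+\chi^2_s)\le\delta^{-1/2}$. Optional stopping and the Cauchy–Schwarz inequality give
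$$\Pr\nolimits_F(\mathcal E)=\mathbb E_G[\mathbf 1_{\mathcal E}Z_{\tau-1}]\le\big(\delta\,\mathbb E_G[\mathbf 1_{\mathcal E}Z_{\tau-1}^2]\big)^{1/2}\le\delta^{1/4}.$$

Suppose that all actions lie in $S_F$ and that the regret is below the claimed bound. Then all gaps are nonnegative. Some action lies outside $S_G$, since otherwise the regret would be at least $T\rho$. So $\mathcal E$ occurs. Under $F$, regret below the bound therefore has probability at most $\delta+\delta^{1/4}<1/2$. ∎

**Proof of Lemma 4.3.** For each vertex $a^*$, fix a $1$-Lipschitz linear loss whose unique minimizer on $S_F$ is $a^*$. There is $\sigma>0$, valid for all these finitely many losses, such that $\operatorname{gap}(a)\ge\sigma\|a-a^*\|$ at every vertex $a$. By convexity, the inequality holds on all of $S_F$.

Let $a\in S_F\cap S_G$, and let constraint $i$ of $F$ be active at $a^*$. Then $\langle G_i,a^*\rangle\ge b+\rho$ and $\langle G_i,a\rangle\le b$. Hence $\|a-a^*\|\ge\rho$, and $\operatorname{gap}(a)\ge\sigma\rho$.

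By (1) and Lemma 3.1, the divergence at $a$ is at most
$$\frac Cm\sum_i\langle E_i,a-a^*\rangle^2\le C\varepsilon^2\|a-a^*\|^2\le\frac{2C\varepsilon^2}\sigma\operatorname{gap}(a).$$
Now apply Lemma 4.2. ∎

**Proof of Theorem 4.4.** Since $S_F\ne\mathcal A_0$, some vertex of $S_F$ has norm $b+\kappa$ with $\kappa\in(0,1)$. Fix $0<\varepsilon\le\kappa$, and write $\omega=\omega_F(\varepsilon)$. We construct an alternative for Lemma 4.3.

*Case 1: $\omega\ge2\varepsilon/b$.* Let $v$ attain the slack, and let $a^*$ be a vertex that maximizes $\langle v,\cdot\rangle$ on $S_F$. Since $\mathcal A_0\subseteq S_F$,
$$h:=\langle v,a^*\rangle\ge b\omega\ge2\varepsilon.$$
The point $(F_i+v)/(1+\varepsilon)$ lies in $B$. Write it as $F_i+v+z_i$, where $\|z_i\|_*\le\varepsilon$. Set
$$s_i=\frac h{2(h+\langle z_i,a^*\rangle)},\qquad G_i=F_i+s_i(v+z_i).$$
Because $|\langle z_i,a^*\rangle|\le\varepsilon\le h/2$, we have $0<s_i\le1$ and $|s_i-\frac12|\le\varepsilon/h$. In particular, $G_i\in B$ by convexity.

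Now $G_i=F_i+v/2+E_i$ with $E_i=(s_i-\frac12)v+s_iz_i$, and
$$\langle v/2,a^*\rangle\ge b\omega/2,\qquad\langle E_i,a^*\rangle=0,\qquad\|E_i\|_*\le\varepsilon\omega/h+\varepsilon\le2\varepsilon/b.$$

*Case 2: $\omega<2\varepsilon/b$.* Let $a^*$ be a vertex of norm $b+\kappa$. Choose $x\in B$ with $\langle x,a^*\rangle=b+\kappa$, and set
$$s_i=\frac\varepsilon{\langle x-F_i,a^*\rangle}\in(0,\varepsilon/\kappa],\qquad G_i=F_i+s_i(x-F_i)\in B.$$
Then $\langle G_i-F_i,a^*\rangle=\varepsilon$ for all $i$. With $v=G_1-F_1$ and $E_i=G_i-F_i-v$,
$$\langle v,a^*\rangle=\varepsilon>b\omega/2,\qquad\langle E_i,a^*\rangle=0,\qquad\|E_i\|_*\le4\varepsilon/\kappa.$$

In both cases, Lemma 4.3 bounds $\mathfrak R_T(F)$ below by an instance-dependent constant times $\min\{T\omega_F(\varepsilon),\ \ln(1/\delta)/\varepsilon^2\}$.

Let $\Phi$ be the infimum in the theorem, and choose $\varepsilon$ with $\ln(1/\delta)/\varepsilon^2=\Phi/2$. Since $\Phi\ge T^{2/3}$, we have $\varepsilon\le\kappa$ for large $T$. The definition of $\Phi$ then gives $T\omega_F(\varepsilon)\ge\Phi/2$, which proves the lower bound. Theorem 4.1 gives the last assertion. ∎

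## C Proofs from Section 5: Examples

### C.1 Proof of Corollary 5.1 and the Remark

Call $F_i$ a *contact row* if $|F_i|=1$. Put
$$\mu=\min_{|x|=1}\ \max_{\text{contact rows }F_i}\langle F_i,x\rangle,$$
with $\mu=-\infty$ if there are no contact rows. Let $x$ be a minimizer. The ball with center $y$ and radius $R$ lies in $S_F$ exactly when
$$\langle F_i,y\rangle+R|F_i|\le b\quad\text{for all }i.\tag{3}$$

*Suppose $\mu<0$.* For small $t>0$, all inequalities (3) are strict at $(y,R)=(tx,b)$, so a larger ball exists. Also $|F_i+tx|<1$ for all $i$. Hence $\omega_F(0)>0$.

*Suppose $\mu=0$.* For any $y$, some contact row has $\langle F_i,y\rangle\ge0$, so (3) forces $R\le b$. For small $t>0$, the pair $(tx,b)$ satisfies (3), so the largest ball is not unique.

For any $v$ admissible in Definition 3.3, a contact row with $\langle F_i,v\rangle\ge0$ gives $1+|v|^2\le(1+\varepsilon)^2$. Conversely, $v=\sqrt\varepsilon\,x$ is admissible for small $\varepsilon$. Hence $\sqrt\varepsilon\le\omega_F(\varepsilon)\le\sqrt{3\varepsilon}$ for small $\varepsilon$.

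*Suppose $\mu>0$.* For $y\neq0$, (3) forces $R<b$, so $\mathcal A_0$ is the unique largest ball. An admissible $v$ satisfies $1+\mu|v|\le1+\varepsilon$. Hence $\varepsilon\le\omega_F(\varepsilon)\le\varepsilon/\mu$.

Theorem 4.4 and the trivial bound $2T$ give the three rates. Also, $F$ is wedged exactly when $\mu\ge0$.

For the remark, maximize $R$ subject to (3). Linear programming duality gives a probability vector $\pi$ with $\sum_i\pi_iF_i=0$ and $\sum_i\pi_i|F_i|=1/(1+\eta)$. For admissible $v$,
$$(1+\varepsilon)^2\ge\sum_i\pi_i|F_i+v|^2\ge(1+\eta)^{-2}+|v|^2.$$
Therefore $|v|^2\le3\varepsilon+2\eta$. ∎

### C.2 Proof of Theorem 5.2

*Upper bound.* Let $v$ attain $\omega_F(\varepsilon)$, and take $F_i$ and $a$ from the definition of a wedged instance. The point $x=(F_i+v)/(1+\varepsilon)$ lies in $B$ and has $\langle x,a\rangle\ge1-\varepsilon$. Hence $\frac12\|x+F_i\|_*\ge1-\varepsilon$, and so $\|x-F_i\|_*\le2\bar\omega(\varepsilon)$. By (2), $\|v\|_*\le2\bar\omega(\varepsilon)+\varepsilon\le3\bar\omega(\varepsilon)$.

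*Lower bound.* Write a pair that attains $\bar\omega=\bar\omega(\varepsilon)$ as $(1-\varepsilon')u\pm\bar\omega w$. Here $\|u\|_*=\|w\|_*=1$ and $0\le\varepsilon'\le\varepsilon$.

Choose $a_u$ with $\|a_u\|=\langle u,a_u\rangle=1$. Both points of the pair lie in $B$, so $|\langle w,a_u\rangle|\le\varepsilon/\bar\omega\le1/2$, by (2). For every real $s$,
$$\|w-su\|_*\ge\max\{|s|-\tfrac12,\ 1-|s|\}\ge\tfrac14.$$
By duality, there is $a^*\in\mathcal A$ with $\langle u,a^*\rangle=0$ and $\langle w,a^*\rangle=1/4$.

Put $r=\min\{\bar\omega,b\}$ and $v=rw$. Define two instances as follows.

| Rows | $F$ | $G$ |
|---|---|---|
| $1,2$ | $\pm u$ | $\pm(1-\varepsilon')u+v$ |
| $3,4$ | $\pm(1-\varepsilon')u-v$ | $\pm u$ |
| $5,6$ | $4bw\pm u/2$ | $4bw\pm u/2+v$ |
| others | $0$ | $v$ |

All rows lie in $B$, by symmetry, convexity and $5b+\frac12\le1$. Both instances contain the rows $\pm u$, so both are wedged.

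Use the loss $\ell(a)=-\langle w,a\rangle$. The action $a^*$ is safe for $F$, and rows 5 and 6 show that every $a\in S_F\cap\mathcal A$ has
$$\operatorname{gap}(a)=\tfrac14-\langle w,a\rangle\ge\frac{|\langle u,a\rangle|}{8b}.$$
Rows 1 and 2 give $|\langle u,a\rangle|\le b$. Hence $\langle u,a\rangle^2\le8b^2\operatorname{gap}(a)$.

The vectors $G_i-F_i-v$ equal $\pm\varepsilon'u$ for $i\le4$ and vanish otherwise. By (1) and Lemma 3.1, the divergence at $a$ is at most $Cb^2\varepsilon^2\operatorname{gap}(a)/m$.

If also $a\in S_G$, then averaging rows 5 and 6 of $G$ gives $(4b+r)\langle w,a\rangle\le b$. So $\operatorname{gap}(a)\ge r/(20b)$. Lemma 4.2 now gives the displayed bound.

For the last assertion, note that $\min\{T,T\bar\omega/b\}\ge T\bar\omega$, and choose $\varepsilon$ as at the end of the proof of Theorem 4.4. The matching upper bound is Theorem 4.1. ∎

### C.3 Proof of Theorem 5.3

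Put $k=\min\{m,d\}$ and
$$N'=\frac{md^2L}{b^2},\qquad N''=\Lambda L^2,\qquad r_*=\max\big\{(bN'/T)^{1/3},\ (bN''/T)^{1/5}\big\}.$$
The claimed upper bound has order $Tr_*/b$. If $r_*>1/2$, always playing $0$ achieves it. Otherwise choose $Q$ with $r_*\le2^{-Q}<2r_*$.

> **Algorithm 2.** Set $\mathcal F_0=\mathcal F$. For $q=1,\dots,Q$, with $r=2^{-q}$, until the horizon is reached:
>
> 1. Probe the standard basis at scale $b$ with $\lceil225mdL/(b^2r^2)\rceil$ repetitions. Call the result $Y$.
> 2. Pick $H\in\mathcal F_{q-1}$. Choose orthonormal $e_1,\dots,e_k$ whose span contains the rows of $H$, with $|\langle H_i,e_j\rangle|\le\sqrt{2L/k}$ for all $i,j$.
> 3. Let $s\in[b,1]$ be the largest scale with $se_j\in P(\mathcal F_{q-1})$ for all $j$. Probe $e_1,\dots,e_k$ at scale $s$ with $\lceil225mL/(s^2r^4)+100kmL\rceil$ repetitions. Call the result $Y'$, and set $y_i=\sum_j\langle H_i,e_j\rangle Y'_{ij}$.
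> 4. Set $\mathcal F_q=\{G\in\mathcal F:|D_i(G)-Y_i|\le r\text{ and }|\langle D_i(G),H_i\rangle-y_i|\le r^2\text{ for all }i\}$.
>
> In the remaining rounds, run gradient descent on $P(\mathcal F_Q)$ as in Algorithm 1.

The basis in step 2 exists. Take a uniformly random orthonormal basis of a $k$-dimensional space that contains the rows of $H$. By concentration on the sphere, each of the $mk$ inequalities fails with probability at most $2e^{-L}$, and $2mke^{-L}<1$.

*Safety.* Apply Lemma 3.2 to the coordinate vectors in step 1, and to the vectors $(\langle H_i,e_j\rangle)_j$ in step 3. On the good event, $F\in\mathcal F_q$ for all $q$. So every action is safe, whether or not $F$ is wedged.

*Accuracy.* Let $F$ be wedged. We claim that on the good event,
$$\max_i|G_i-F_i|\le20\cdot2^{-q}\quad\text{for all }G\in\mathcal F_q.\tag{4}$$
This is clear for $q=0$. Assume it for $q-1$, so that $|H_i-F_i|\le40r$.

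Write $G\in\mathcal F_q$ as $G_i=F_i+v+E_i$ with $E=D(G-F)$. Step 4 gives $|E_i|\le2r$ and $|\langle E_i,H_i\rangle|\le2r^2$. Hence $|\langle E_i,F_i\rangle|\le82r^2$.

Choose a contact row with $\langle F_i,v\rangle\ge0$. Then
$$|G_i-F_i|^2=|G_i|^2-1-2\langle F_i,v+E_i\rangle\le164r^2.$$
Every row $l$ therefore has $|G_l-F_l|\le13r+|E_l-E_i|\le17r$. This proves (4).

*Regret.* By (4), every $G\in\mathcal F_{q-1}$ has $\langle G_i,e_j\rangle\le\sqrt{2L/k}+80r$. Hence
$$\frac k{s^2}\le C\Big(k+\frac L{b^2}+\frac{kr^2}{b^2}\Big).$$
Phase $q$ thus lasts at most $C(N'/r^2+N''/r^4)$ rounds. Summing over phases and applying Lemma B.1,
$$\mathrm{Regret}_T\le C\Big(\frac{N'}{r_*^2}+\frac{N''}{r_*^4}+\frac{Tr_*}b\Big)+\sqrt{dT}\le\frac{CTr_*}b.$$

*First lower bound.* Let $r=(m/(bT))^{1/5}$. The assumption on $T$ gives $r\le b$. Theorem 5.2 with $\varepsilon=r^2$, together with (2), yields
$$\mathfrak R_T(\mathcal W)\ge c\,(m/b^2)^{1/5}(T/b)^{4/5}.\tag{5}$$

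*Second lower bound.* Put $k'=\min\{\lfloor(m-1)/2\rfloor,\ d-1\}\ge k/3$ and $r=(bmk'/T)^{1/5}\le b$. Take orthonormal vectors $e_0,\dots,e_{k'}$.

Let $F^0$ have the rows $be_0$ and $\pm(1-r^2)e_j$ for $1\le j\le k'$, with any remaining rows zero. For $j\ge1$, obtain $F^j\in\mathcal W$ by replacing the $j$th pair by $\pm e_j$. Obtain $G\in\mathcal F$ by adding $re_0$ to every row of $F^0$.

Use the loss $g(a)=1-\langle e_0,a\rangle$, which is nonnegative on $\mathcal A$. The action $e_0$ is safe for each $F^j$, so the regret under $F^j$ is $\sum_tg(a_t)$. We will use two facts:

- every $a\in S_G$ has $g(a)\ge r/(b+r)\ge r/(2b)$;
- every $a\in\mathcal A$ has $\sum_{j\ge1}\langle e_j,a\rangle^2\le2g(a)$.

Let $R=c_0Tr/b=c_0mk'/r^4$, where $c_0<1/2$ is a small absolute constant. Take a learner that is safe on $\mathcal F$. Let $\tau$ be the first round in which its cumulative loss exceeds $R$, or $T+1$ if there is none. Let $\mathcal E$ be the event that $a_t\notin S_G$ for some $t<\tau$. Then $\Pr_G(\mathcal E)\le\delta$. By the first fact, $\sum_tg(a_t)\le R$ implies $\mathcal E$.

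Consider the laws of the history stopped just before the feedback of round $\tau$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, Lemma 3.1 and the second fact give
$$\sum_{j=1}^{k'}\mathrm{KL}\big(\Pr\nolimits_G\,\|\,\Pr\nolimits_{F^j}\big)\le\frac{Cr^4}m\,\mathbb E_G\sum_{t<\tau}\sum_{j=1}^{k'}\langle e_j,a_t\rangle^2\le\frac{2Cr^4R}m=2Cc_0k'.$$
For small $c_0$, some $j$ has divergence at most $1/50$. Pinsker's inequality then gives $\Pr_{F^j}(\mathcal E)\le\delta+1/10<1/2$. Thus
$$\mathfrak R_T(\mathcal W)\ge R\ge c\,(mk)^{1/5}(T/b)^{4/5}.$$
Combining this with (5) completes the proof. ∎

## D Proofs from Section 6: Extensions

### D.1 Proof of Proposition 6.1

*Confidence set.* Put $V_t=I+\sum_{s<t}a_sa_s^\top$ and $|x|_V=\sqrt{x^\top Vx}$. Then $\det V_t\le(1+T)^d$. Define
$$Z_{t,i}(G)=\sum_{s<t}\big(p_G(a_s)_i-\mathbf 1\{I_s=i\}\big)a_s,\qquad\beta^2=d\ln(1+T)+2\ln(m/\delta).$$

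Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for conditionally $1$-sub-Gaussian $\xi_s$, with probability at least $1-\delta'$,
$$\Big|\sum_{s<t}\xi_sa_s\Big|^2_{V_t^{-1}}\le\ln\det V_t+2\ln(1/\delta')\quad\text{for all }t.$$
So with probability at least $1-\delta$, we have $|Z_{t,i}(F)|_{V_t^{-1}}\le\beta$ for all $t$ and $i$. Work on this event.

In round $t$, the learner picks any $G\in\mathcal G$ that satisfies the same $m$ inequalities, and plays $0$ if none exists. Put $E=D(G-F)$ and $x^2=\sum_i|E_i|^2_{V_t}$. Since $\sum_i|E_i|^2\le4m$, Lemma 3.1 gives
$$x^2\le4m+8m\sum_i\langle Z_{t,i}(G)-Z_{t,i}(F),E_i\rangle\le4m+16m^{3/2}\beta x.$$
Hence $x\le18m^{3/2}\beta$. The anchor gives $G_i-F_i=E_i-\sum_l\lambda_lE_l$. With $\Gamma=18(1+|\lambda|)m^{3/2}\beta$, it follows that
$$|\langle G_i-F_i,a\rangle|\le\Gamma|a|_{V_t^{-1}}\quad\text{for all }i\text{ and }a.\tag{6}$$

*Actions.* We now use the scaling map of Sridharan and Yoo. Define
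$$O_t=\big\{a\in\mathcal A:\max_i\langle G_i,a\rangle\le b+\Gamma|a|_{V_t^{-1}}\big\}.$$
By (6), this set contains $S_F\cap\mathcal A$.

Run Hedge over a $1/T$-net of $\mathcal A$ with at most $(3T)^d$ points. In round $t$, each net point proposes a nearest point of $O_t$. For every safe comparator, some expert's proposals stay within $2/T$ of it. By the Hedge bound and Azuma's inequality, the sampled proposals $\tilde a_t$ have regret at most $C\sqrt{T(d\ln(3T)+\ln(1/\delta))}$, except with probability $\delta$.

Play $a_t=\gamma_t\tilde a_t$, where $\gamma_t=b/(b+2\Gamma|\tilde a_t|_{V_t^{-1}})$. This action is safe by (6), and
$$\|a_t-\tilde a_t\|\le1-\gamma_t\le\frac{2\Gamma}b\min\{1,|a_t|_{V_t^{-1}}\}.$$
The elliptical potential inequality gives $\sum_t\min\{1,|a_t|^2_{V_t^{-1}}\}\le2\ln\det V_{T+1}$. So the total cost of scaling is at most $(2\Gamma/b)\sqrt{2dT\ln(1+T)}$. ∎

### D.2 Proof of Theorem 6.2

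For the upper bound, run Algorithm 1 with its version spaces restricted to $\mathcal G_\psi$. Since $\psi$ is Lipschitz, their diameters are $O(2^{-q})$. The proof of Theorem 4.1 then gives regret $\tilde O(T^{2/3})$.

For the lower bound, write $F(D)$ for the instance associated with $D\in U$, and $\psi'_D$ for the derivative of $\psi$ at $D$.

**Lemma D.1.** *Suppose that for every $D\in U$, every vertex $a$ of $S_{F(D)}$ and every $E\in\mathcal H$,*
$$Ea=0\quad\Longrightarrow\quad\langle\psi'_D[E],a\rangle=0.\tag{7}$$
*Then $\mathcal G_\psi$ is anchored.*

**Proof.** There are unique $d\times d$ matrices $M_1,\dots,M_m$, continuous in $D$, such that $\sum_iM_i=0$ and
$$\langle\psi'_D[E],a\rangle=\sum_i\langle E_i,M_ia\rangle\quad\text{for all }E\in\mathcal H,\ a\in\mathbb R^d.$$

*Step 1: vertices are eigenvectors.* Fix an index $j$, a vertex $a$, and a vector $x$ with $\langle x,a\rangle=0$. Apply (7) with $E_i=(\mathbf 1\{i=j\}-1/m)x$. This gives $\langle x,M_ja\rangle=0$. Since $x$ was arbitrary, $a$ is an eigenvector of $M_j$.

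*Step 2: each $M_j$ is a multiple of the identity.* Suppose that $M_j$ is not, at some $D$, and put $F=F(D)$. The vertices of $S_F$ span $\mathbb R^d$, so $M_j$ is diagonalizable with at least two eigenvalues. Hence $\mathbb R^d=W_1\oplus W_2$ for nonzero subspaces whose union contains every vertex.

Let $K$ be the convex hull of the rows of $F$. Since $S_F$ is bounded, $0$ is interior to $K$, and polarity gives
$$K=\{x:\langle x,a\rangle\le b\text{ for all vertices }a\text{ of }S_F\}.$$
Each of these inequalities involves only the restriction of the functional $x$ to $W_1$, or only its restriction to $W_2$. So $K$ is linearly isomorphic to a product of two polytopes of positive dimension.

Two vertices from each factor give four vertices of $K$ that form a parallelogram. Vertices of $K$ are rows of $F$. Therefore
$$D_{i_1}+D_{i_2}=D_{i_3}+D_{i_4}$$
for four distinct indices. Such $D$ lie in a finite union of proper subspaces of $\mathcal H$. Thus $M_j$ is a multiple of the identity on a dense subset of $U$, and by continuity on all of $U$.

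*Step 3: the multiples are constant.* We now have $\psi'_D[E]=\sum_iw_i(D)E_i$, where $\sum_iw_i(D)=0$. View $\mathcal H$ as a product of $d$ copies of $\{z\in\mathbb R^m:\sum_iz_i=0\}$, one for each column, and consider a product of open balls contained in $U$.

On this product, coordinate $l$ of $\psi$ depends only on column $l$ of $D$, and its gradient in that column is $w(D)$. So $w$ is a function of column 1 alone, and also of column 2 alone. It is therefore locally constant, and constant because $U$ is connected.

Hence $\psi(D)=\sum_iw_iD_i+x_0$ for a fixed $x_0$. The weights $\lambda_i=1/m-w_i$ sum to one, and $\sum_i\lambda_iF_i=x_0$ throughout $\mathcal G_\psi$. ∎

Suppose now that $\mathcal G_\psi$ is not anchored. By Lemma D.1, there are $D\in U$, a vertex $a^*$ of $S_{F(D)}$ and $E\in\mathcal H$ such that $Ea^*=0$ and $\langle\psi'_D[E],a^*\rangle=2$, after rescaling $E$.

For small $\varepsilon>0$, put $F=F(D)$ and $G=F(D+\varepsilon E)$. Both lie in $\mathcal G_\psi$, and
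$$G_i=F_i+v+\varepsilon E_i,\qquad v=\psi(D+\varepsilon E)-\psi(D),\qquad\langle v,a^*\rangle\ge\varepsilon.$$
Lemma 4.3 gives $\mathfrak R_T(\mathcal G_\psi;\mathcal G_\psi)=\Omega(\min\{T\varepsilon,\varepsilon^{-2}\})$. Taking $\varepsilon=T^{-1/3}$ completes the proof. ∎
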